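# A Short Proof of the Sample Complexity Bound for Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Coudron and Lerman on the convergence of the empirical generalized inverse covariance. An elementary inequality for the Euclidean norm shows that the estimation error is at most a constant times the deviation of one sample mean from its expectation. The same inequality gives uniqueness of the minimizers, and a single application of Hoeffding's inequality gives the rate. The proof uses no nets, directional derivatives or empirical process theory. It also improves the rate from $O(N^{-1/2+\epsilon})$ to $O(N^{-1/2})$, removes the factor $N^{D^2}$ from the failure probability, and makes the constant explicit.

## 1 Introduction

The convergence of PCA is easy to quantify because PCA depends on the data only through one sample mean, the empirical covariance. Robust alternatives usually lack this property. An example is the convex M-estimator of Zhang and Lerman [11], which minimizes a nonsmooth sum of Euclidean norms. Coudron and Lerman [3] showed that it nevertheless converges almost as fast as the empirical covariance.

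Their argument combines strict convexity, a growth bound for one-sided directional derivatives, and concentration of these derivatives at a fixed matrix. Because the estimator is random, they also construct a sequence of adaptive nets and transfer the estimates from the nets to the estimator. The proofs of these steps are deferred in [3] to an extended version. We know of no later proof of the theorem.

General results on empirical risk minimization offer another route, through covering arguments [9, §5.3], localized complexities [2], or chaining and peeling [10]. To reach the rate in question they assume a growth condition on the population energy. One must therefore first prove quadratic growth and then control a random process uniformly over a set of matrices.

We observe that the second task can be dropped. Quadratic growth follows from a lower bound on each term of the energy by a quadratic polynomial in the matrix. This bound can be averaged over the sample just as well as over the population, and the only random object left is the coefficient vector of the averaged polynomial. As in PCA, this is one sample mean.

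Several ingredients are known, although we prove them here. Positive semidefiniteness of the estimator and its uniqueness under a two-hyperplane condition are due to [11]. The probability that a sample violates this condition is bounded in [3, Theorem 3.2]. Splitting a convex loss into a centered linear term and a nonnegative remainder is classical [4]. Finite-sample versions appear in Mendelson [6] and in Carmon, Livni and Yehudayoff [1], who control the remainder with a net. Closest in spirit are the explicit quadratic growth and dimension-free deviation bounds of Minsker and Strawn [7] for the geometric median. The vector form of Hoeffding's inequality comes from [5, 8].

### 1.1 The Estimator and the Assumptions

We take $D\ge2$, since for $D=1$ there is nothing to estimate. Let $\mathbb H$ and $\mathbb T$ be the sets of symmetric $D\times D$ matrices of trace one and trace zero, respectively. Let $\mathbb H_+$ be the set of positive semidefinite elements of $\mathbb H$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. All hyperplanes pass through the origin.

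The energy of a compactly supported probability measure $\nu$ on $\mathbb R^D$ is
$$F_\nu(Q):=\int\|Qx\|\,d\nu(x),\qquad Q\in\mathbb H .$$
Its minimizer is the *generalized inverse covariance* of $\nu$. The robust PCA algorithm of [11] returns the span of the bottom eigenvectors of this matrix.

Let $\mu$ be a compactly supported probability measure and let $R=R_\mu:=\max\{\|x\|:x\in\operatorname{supp}\mu\}$. Following [3], we assume the *two-subspaces criterion*: for some $0<\gamma<1$,
$$\mu(L_1\cup L_2)\le1-\gamma\quad\text{for all hyperplanes }L_1,L_2. \tag{1.1}$$
Let $\mu_N$ be the empirical measure of an i.i.d. sample $x_1,\dots,x_N$ from $\mu$. We denote minimizers of $F_\mu$ and $F_{\mu_N}$ over $\mathbb H$ by $\hat Q$ and $\hat Q_N$.

### 1.2 The Main Result

Let $\mathcal E_N(r)$ be the event that $\hat Q$ and $\hat Q_N$ exist, are unique, and satisfy $\|\hat Q-\hat Q_N\|_F\le r$. Put
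$$p_N:=\binom N{D-1}^2(1-\gamma)^{N-2(D-1)} .$$

**Theorem 1.1.** *Let $\mu$ be compactly supported and satisfy (1.1). There is a constant $\alpha_0=\alpha_0(\mu)>0$ such that for all $N>2(D-1)$ and $t>0$,*
$$\mathbb P\big(\mathcal E_N(2t/\alpha_0)\big)\ge1-2\exp(-Nt^2/R^2)-p_N. \tag{1.2}$$
*Moreover, for all $N>2(D-1)$ and $\epsilon>0$,*
$$\mathbb P\Big(\mathcal E_N\big(\tfrac2{\alpha_0}N^{-\frac12+\epsilon}\big)\Big)\ge1-C_0N^{D^2}\exp\Big(\frac{-N^{2\epsilon}}{DR^2}\Big)-2p_N, \tag{1.3}$$
*where*
$$C_0:=4\kappa\Big(10D\,\frac{2\alpha_0+4\kappa R}{1-2\alpha_0/\kappa}\Big)^{D(D+1)/2},\qquad\kappa:=\max(4\alpha_0,2). \tag{1.4}$$

Estimate (1.3) is Theorem 1.1 of [3]. Our constant is $\alpha_0=\lambda/(7R)$, where $\lambda$ is the smallest eigenvalue of the quadratic form (3.4). The complete proof is in §3 and uses nothing from §2.

## 2 Complements and Implications

### 2.1 The Role of $\alpha_0$

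In [3], $\alpha_0$ is an unspecified lower bound on the curvature of $F_\mu$. Integrating [3, (3.5)] along segments shows that it is a number $\alpha>0$ satisfying
$$F_\mu(\hat Q+\Delta)-F_\mu(\hat Q)\ge\tfrac\alpha2\|\Delta\|_F^2\quad\text{for all }\Delta\in\mathbb T\text{ with }\|\Delta\|_F\le2. \tag{2.1}$$
Our constant also satisfies (2.1). Indeed, for such $\Delta$ we have $\|(\hat Q+\Delta)x\|\le3R$, so (3.5) holds with $6R$ in place of $2R$. The left side of (2.1) is thus at least $\lambda\|\Delta\|_F^2/(6R)$.

Our constant need not be the largest one satisfying (2.1). If a larger one is known for a particular $\mu$, the standard covering argument (cf. [9, §5.3]) shows that it too may be used in (1.3).

**Proposition 2.1.** *Under the assumptions of Theorem 1.1, estimate (1.3) holds with $\alpha_0=\alpha$ for every $\alpha>0$ satisfying (2.1).*

*Proof.* Let $t=N^{-1/2+\epsilon}$ and $r=2t/\alpha$. By §3.5, outside an event of probability at most $p_N$, both minimizers are unique and lie in $\mathbb H_+$. By (3.1) we may assume $r<2$.

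For $E\in\mathbb T$ with $\|E\|_F=1$, put $Y_E(x)=(\|(\hat Q+rE)x\|-\|\hat Qx\|)/r$. This function is $R$-Lipschitz in $E$ and has mean at least $t$. Since $\operatorname{tr}E=0$, we have $\|E\|_{\rm op}^2\le1-1/D\le D/4$. Hence $|Y_E|\le R\min(1,\sqrt D/2)$, and in particular $t\le R$.

If $\|\hat Q_N-\hat Q\|_F>r$, then by convexity some $Y_E$ has sample mean at most $0$. So $Y_{E'}$ has sample mean at most $t/4$ for some $E'$ in a fixed $t/(4R)$-net of the unit sphere of $\mathbb T$. For each $E'$, Hoeffding's inequality bounds the probability of this by $\exp(-9Nt^2/(8DR^2))$. By the volume bound and (3.7), the net can be chosen with at most $(1+8R/t)^{D(D+1)/2}\le(9RN)^{D(D+1)/2}\le C_0N^{D^2}$ points. ∎

### 2.2 Spherically Symmetric Outliers

Coudron and Lerman ask for lower bounds on $\alpha_0$. The formula $\alpha_0=\lambda/(7R)$ gives one whenever $\mu$ has a spherically symmetric component.

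**Proposition 2.2.** *Let $\mu$ be compactly supported and suppose $\mu\ge\beta\sigma$, where $0<\beta<1$ and $\sigma$ is a rotation-invariant probability measure with $\sigma(\{0\})=0$ and $\int\|x\|^2d\sigma=\rho^2$. Then (1.1) holds with $\gamma=\beta$, and*
$$\lambda\ge\frac{\beta\rho^2}{6D^2\|\hat Q\|_F^2}.$$

*Proof.* Hyperplanes are $\sigma$-null, which gives (1.1). Fix $\Delta\in\mathbb T$ with $\|\Delta\|_F=1$, and let
$$W(x)=\|\hat Qx\|^2\|\Delta x\|^2-\langle\hat Qx,\Delta x\rangle^2 .$$
Off $\ker\hat Q$, the nonnegative integrand in (3.4) equals $W(x)/\|\hat Qx\|^2$, which is homogeneous of degree two. For a standard Gaussian vector $g$, polar coordinates and Cauchy–Schwarz give
$$q(\Delta)\ge\frac{\beta\rho^2}D\,\mathbb E\frac{W(g)}{\|\hat Qg\|^2}\ge\frac{\beta\rho^2}D\,\frac{(\mathbb EW(g))^2}{\mathbb E[W(g)\|\hat Qg\|^2]} .$$

If $\zeta$ is standard normal and $p$ is a polynomial of degree at most two, then $\mathbb E[\zeta^2p(\zeta)^2]\le6\,\mathbb E[p(\zeta)^2]$. Indeed, in the orthonormal basis $1,\zeta,(\zeta^2-1)/\sqrt2$, the form on the left has eigenvalues $3$ and $3\pm\sqrt6$. By Lagrange's identity, $W$ is a sum of squares of quadratic forms. Applying the inequality to each coordinate in an eigenbasis of $\hat Q$ gives
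$$\mathbb E[W(g)\|\hat Qg\|^2]\le6\|\hat Q\|_F^2\,\mathbb EW(g).$$

Finally, let $S$ be the symmetric part of $\hat Q\Delta$. Wick's formula and $\operatorname{tr}\Delta=0$ give
$$\mathbb EW(g)=\|\hat Q\|_F^2-\langle\hat Q,\Delta\rangle_F^2+2\|\hat Q\Delta\|_F^2-2\|S\|_F^2\ge\|\hat Q\|_F^2-\|\hat Q-I/D\|_F^2=1/D .$$
Combining the last three displays proves the claim. ∎

### 2.3 Sample Complexity

By (1.2), the error is at most $\eta$ with probability at least $1-\delta$ as soon as
$$N\ge\frac{4R^2}{\alpha_0^2\eta^2}\log\frac4\delta\qquad\text{and}\qquad p_N\le\frac\delta2 .$$
For fixed $\gamma$ and $\delta$, the second condition needs only $O(D\log D)$ samples.

In the setting of Proposition 2.2, fix also $\beta$, $\rho/R$ and $\eta$, and suppose that $\|\hat Q\|_F^2=O(1/D)$. This holds, for example, if $\hat Q$ is a multiple of the projector onto the orthogonal complement of a subspace of dimension at most $D/2$. Then $R/\alpha_0=O(D)$, so $O(D^2)$ samples suffice. The calculation in [3, §2.2], which assumes the size of $\alpha_0$, gives any exponent larger than $2$.

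## 3 Proof of Theorem 1.1

### 3.1 Plan of the Proof

Call a measure *nondegenerate* if it is not concentrated on a union of two hyperplanes. In §3.2 we prove two facts from linear algebra. In §3.3 we prove a deterministic error bound for nondegenerate measures, which includes uniqueness. In §3.4 we prove the vector form of Hoeffding's inequality, and in §3.5 we conclude.

### 3.2 Two Facts from Linear Algebra

**Lemma 3.1.** *If $\nu$ is compactly supported and nondegenerate, then $F_\nu$ attains its minimum over $\mathbb H$, and every minimizer lies in $\mathbb H_+$.*

*Proof.* Nondegeneracy gives $F_\nu>0$ on $\mathbb H$. If $Q\in\mathbb H\setminus\mathbb H_+$, then $|Q|:=(Q^2)^{1/2}$ has trace $\tau>1$, and $\||Q|x\|=\|Qx\|$ for all $x$. So $|Q|/\tau\in\mathbb H_+$ has energy $F_\nu(Q)/\tau<F_\nu(Q)$. It remains to note that $\mathbb H_+$ is compact and $F_\nu$ is continuous. ∎

Any $Q,Q'\in\mathbb H_+$ lie between $0$ and $I$ in the semidefinite order, have Frobenius norm at most one, and satisfy $\langle Q,Q'\rangle_F\ge0$. Therefore
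$$\|Q\|_{\rm op}\le1,\qquad\|Q-Q'\|_{\rm op}\le1,\qquad\|Q-Q'\|_F^2\le2. \tag{3.1}$$

**Lemma 3.2.** *Let $A$ and $B$ be linearly independent symmetric matrices, with $A$ positive semidefinite. The points $x$ for which $Ax$ and $Bx$ are linearly dependent lie in a union of two hyperplanes.*

*Proof.* We first find vectors $v$ and $w\ne0$ and scalars $(a,b)\ne(0,0)$ with $Av=aw$ and $Bv=bw$. If some $v\in\ker A$ has $Bv\neq0$, take $w=Bv$. Otherwise $B$ vanishes on $\ker A$, so by symmetry it preserves $(\ker A)^\perp$. On this nonzero subspace $A$ is positive definite, so $A^{-1}B$ is similar to a symmetric operator. Take $v$ to be a real eigenvector of $A^{-1}B$ and $w=Av$.

If $Ax$ and $Bx$ are linearly dependent, then
$$0=\langle v,Ax\rangle Bx-\langle v,Bx\rangle Ax=\langle w,x\rangle\,(aB-bA)x .$$
Thus $x\in w^\perp\cup\ker(aB-bA)$, and both subspaces are proper. ∎

### 3.3 From Energy Minimizers to One Sample Mean

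**Proposition 3.3.** *Let $\mu$ be any nondegenerate probability measure on the ball $\mathcal B=\{\|x\|\le R\}$, and let $\hat Q$ minimize $F_\mu$. There are $\lambda>0$ and a Borel map $Z$ from $\mathcal B$ to a Euclidean space, with $\|Z\|\le\sqrt6R^2$, that have the following property. If $\nu$ is a probability measure on $\mathcal B$, and $Q\in\mathbb H_+$ satisfies $F_\nu(Q)\le F_\nu(\hat Q)$, then*
$$\|Q-\hat Q\|_F\le\frac2\lambda\,\Big\|\int Z\,d\nu-\int Z\,d\mu\Big\| . \tag{3.2}$$
*In particular, $\hat Q$ is the only minimizer of $F_\mu$.*

*Proof.* **Step 1: optimality of $\hat Q$.** In $L^1(\mu;\mathbb R^D)$, the distance from the function $x\mapsto\hat Qx$ to the subspace $\{x\mapsto\Delta x:\Delta\in\mathbb T\}$ equals its norm $F_\mu(\hat Q)>0$. By the Hahn–Banach theorem, some functional of norm one vanishes on the subspace and takes the value $F_\mu(\hat Q)$ at this function. Since the dual of $L^1$ is $L^\infty$, the functional is given by a Borel vector field $u=u(x)$ with $\|u\|\le1$.

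The equality $\int\langle u,\hat Qx\rangle\,d\mu=\int\|\hat Qx\|\,d\mu$ forces $u=\hat Qx/\|\hat Qx\|$ almost everywhere off $\ker\hat Q$. After changing $u$ on a null set, we have
$$\hat Qx=\|\hat Qx\|\,u\quad\text{for all }x,\qquad\int\langle u,\Delta x\rangle\,d\mu=0\quad\text{for all }\Delta\in\mathbb T. \tag{3.3}$$

**Step 2: the constant.** Define a quadratic form on $\mathbb T$ and its smallest eigenvalue by
$$q(\Delta):=\int\big(\|\Delta x\|^2-\langle u,\Delta x\rangle^2\big)\,d\mu,\qquad\lambda:=\min_{\Delta\in\mathbb T,\ \|\Delta\|_F=1}q(\Delta). \tag{3.4}$$
The integrand is nonnegative. Where it vanishes, $\Delta x$ is a multiple of $u$, and so is $\hat Qx$ by (3.3). A nonzero $\Delta\in\mathbb T$ is linearly independent of $\hat Q$, which lies in $\mathbb H_+$ by Lemma 3.1. By Lemma 3.2, the integrand is then positive outside two hyperplanes. Since $\mu$ is nondegenerate, $\lambda>0$.

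**Step 3: a polynomial lower bound.** Let $Q=\hat Q+\Delta\in\mathbb H_+$ and $x\in\mathcal B$. Since $|\langle u,Qx\rangle|\le\|Qx\|\le R$,
$$2R\big(\|Qx\|-\langle u,Qx\rangle\big)\ \ge\ \|Qx\|^2-\langle u,Qx\rangle^2\ =\ \|\Delta x\|^2-\langle u,\Delta x\rangle^2 . \tag{3.5}$$
The equality holds because the symmetric matrix $I-uu^T$ annihilates $\hat Qx$, by (3.3). Substituting $\langle u,Qx\rangle=\|\hat Qx\|+\langle u,\Delta x\rangle$ on the left gives
$$2R\big(\|Qx\|-\|\hat Qx\|\big)\ \ge\ 2R\langle u,\Delta x\rangle+\|\Delta x\|^2-\langle u,\Delta x\rangle^2\ =\ \langle Z(x),\Phi(\Delta)\rangle, \tag{3.6}$$
where
$$Z(x):=\big(2R\,ux^T,\ xx^T,\ -(ux^T)\otimes(ux^T)\big),\qquad\Phi(\Delta):=\big(\Delta,\ \Delta^2,\ \Delta\otimes\Delta\big).$$
Here the inner product of two triples is the sum of the three Frobenius inner products. We have $\|Z\|^2\le(4+1+1)R^4$, and (3.1) gives $\|\Phi(\Delta)\|^2\le(1+1+2)\|\Delta\|_F^2$.

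**Step 4: averaging.** By (3.3) and (3.4), $\langle\int Z\,d\mu,\Phi(\Delta)\rangle=q(\Delta)\ge\lambda\|\Delta\|_F^2$. If $F_\nu(Q)\le F_\nu(\hat Q)$, then integrating (3.6) against $\nu$ and applying Cauchy–Schwarz gives
$$0\ \ge\ \Big\langle\int Z\,d\nu,\ \Phi(\Delta)\Big\rangle\ \ge\ \lambda\|\Delta\|_F^2-2\|\Delta\|_F\,\Big\|\int Z\,d\nu-\int Z\,d\mu\Big\| .$$
This is (3.2). Uniqueness follows by taking $\nu=\mu$ and using Lemma 3.1. ∎

### 3.4 $N^{-1/2}$ Convergence of a Sample Mean

**Lemma 3.4** (see [5, 8])**.** *If $\xi_1,\dots,\xi_N$ are independent centered random vectors in a Euclidean space and $\|\xi_i\|\le c$, then for all $s>0$,*
$$\mathbb P\Big(\Big\|\frac1N\sum_i\xi_i\Big\|>s\Big)\le2\exp\Big(\frac{-Ns^2}{2c^2}\Big).$$

*Proof.* Fix a vector $a$, and let $\xi$ be centered with $\|\xi\|\le b$. Then $\|a+\xi\|^2\le\|a\|^2+b^2+2\langle a,\xi\rangle$. The right side lies in $[(\|a\|-b)^2,(\|a\|+b)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt y=\sum_k y^k/(2k)!$ is increasing and convex for $y\ge0$, so
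$$\mathbb E\cosh\|a+\xi\|\le\tfrac12\big(\cosh(\|a\|-b)+\cosh(\|a\|+b)\big)=\cosh\|a\|\cosh b .$$
By induction, $\mathbb E\cosh\|\theta\sum_i\xi_i\|\le\cosh^N(\theta c)\le e^{N\theta^2c^2/2}$ for $\theta>0$. Now apply Markov's inequality with $\theta=s/c^2$, using $\cosh y\ge e^y/2$. ∎

### 3.5 Conclusion of the Proof

**Uniqueness.** By (1.1), $\mu$ is nondegenerate, so $\hat Q$ exists and is unique. Take $\lambda$ and $Z$ from Proposition 3.3 and set $\alpha_0:=\lambda/(7R)$.

Suppose that the sample lies in two hyperplanes. In each of them choose a maximal linearly independent set of sample points, and enlarge its index set arbitrarily to size $D-1$. This gives index sets $I,J$ such that the whole sample lies in $\operatorname{span}\{x_i\}_{i\in I}\cup\operatorname{span}\{x_j\}_{j\in J}$.

For fixed $I,J$, condition on the points that they index. At least $N-2(D-1)$ other points remain, and by (1.1) each falls in this union independently with probability at most $1-\gamma$. Summing over $I,J$ shows that $\mu_N$ is degenerate with probability at most $p_N$. When $\mu_N$ is nondegenerate, Lemma 3.1 and Proposition 3.3, applied to $\mu_N$, show that $\hat Q_N$ exists, is unique and lies in $\mathbb H_+$.

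**Proof of (1.2).** The vectors $\xi_i:=Z(x_i)-\int Z\,d\mu$ are independent and centered, with $\|\xi_i\|\le2\sqrt6R^2$. Let $\mathcal A_t$ be the event that $\|\frac1N\sum_i\xi_i\|>7Rt$. By Lemma 3.4,
$$\mathbb P(\mathcal A_t)\le2\exp\Big(\frac{-49Nt^2}{48R^2}\Big)\le2\exp\Big(\frac{-Nt^2}{R^2}\Big).$$
If $\mu_N$ is nondegenerate and $\mathcal A_t$ does not occur, then (3.2) with $\nu=\mu_N$ and $Q=\hat Q_N$ gives
$$\|\hat Q_N-\hat Q\|_F\le14Rt/\lambda=2t/\alpha_0 .$$
Hence $\mathbb P(\mathcal E_N(2t/\alpha_0))\ge1-\mathbb P(\mathcal A_t)-p_N$, which proves (1.2).

**Proof of (1.3).** Let $t=N^{-1/2+\epsilon}$. If $t\ge R$, then $\mathcal A_t$ is empty because $7>2\sqrt6$, and (1.3) follows. If $t<R$, then $RN>1$. Since $\kappa\ge2$ and $0<1-2\alpha_0/\kappa<1$, definition (1.4) gives
$$C_0N^{D^2}\ge8\,(80DRN)^{D(D+1)/2}. \tag{3.7}$$
The right side exceeds $2$, and $Nt^2=N^{2\epsilon}$, so (1.3) follows from (1.2). ∎
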